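# A SHORT PROOF OF THE CONTRACTION THEOREM FOR SECANT MAPS VIA ONE MAJORANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim gave conditions, in terms of Smale's invariants, under which the Secant map of an analytic function sends pairs of points of a ball into the ball and is a contraction. We derive this theorem from one lemma, which bounds the Secant map and its derivative by an explicit rational function and its derivative. The ball has radius less than $(1-\sqrt2/2)/\gamma$, Kim's constant is taken uniformly over the ball, and pairs carry the sum norm. The proof is self-contained, keeps Kim's constant, and relaxes the invariance condition to the best possible one. A robust $\alpha$ theorem with the same constant follows.

*AMS subject classification:* 65H10, 65J15.
*Key Words:* Alpha theory, Secant method, Newton method, majorant.

## 1. Introduction

Let $E$ and $F$ be real or complex Banach spaces. We are concerned with the equation
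$$f(x)=0, \tag{1}$$
where $f:U\to F$ is analytic on an open convex set $U\subset E$, for instance on all of $E$. We leave aside the trivial case of an affine $f$. Alpha theory [2, 5] studies the Newton map $N_f(x)=x-Df(x)^{-1}f(x)$ through the numbers
$$\beta(f,x)=\|Df(x)^{-1}f(x)\|,\qquad \gamma(f,x)=\sup_{k\ge2}\left\|\frac{Df(x)^{-1}D^kf(x)}{k!}\right\|^{1/(k-1)},$$
and $\alpha(f,x)=\beta(f,x)\gamma(f,x)$. Their use presupposes that $Df(x)$ is invertible, and then $0<\gamma(f,x)<\infty$. We write $\Psi(u)=1-4u+2u^2$.

The Secant method replaces the derivative by the divided difference
$$[y,x]f=\int_0^1Df((1-\theta)x+\theta y)\,d\theta .$$
For $\gamma(f,x)\|y-x\|<1$ this is the series $\sum_{k\ge1}D^kf(x)(y-x)^{k-1}/k!$ used in [3]. It is symmetric in $x,y$ and sends $y-x$ to $f(y)-f(x)$. Hence the Secant map is symmetric too:
$$S_f(y,x)=x-([y,x]f)^{-1}f(x)=y-([y,x]f)^{-1}f(y)=S_f(x,y). \tag{2}$$

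Yakoubsohn [7, 8] developed alpha theory for this map and proved a contraction theorem and a robust $\alpha$ theorem. (We refer to these results as they are quoted in [3].) The main theorem of Kim [3, Theorem 4.5] replaces Yakoubsohn's contraction constant by the larger of
$$c_1=\frac{\alpha(f,x)}{(1-2u)^2},\qquad c_2=\frac{\alpha(f,y)}{(1-2v)^2}, \tag{3}$$
where $u=\gamma(f,x)\|x-y\|$ and $v=\gamma(f,y)\|x-y\|$. Its proof starts from a three-part lemma of [8] on divided differences at four points. It then estimates a difference of inverses, passes to the limit in two difference quotients, and finishes with a further lemma of [8]. We know of no other proof.

Our purpose is to replace this chain by a single estimate with a free base point. With the base point at the center of the ball, the estimate shows that the ball is invariant. With the base point at $x$, it gives exactly $c_1$.

The underlying idea is the classical method of majorants. Comparison with a universal scalar function is standard for the Newton method; see Smale [5], Wang and Han [6], and the exposition of Malajovich [4]. Scalar majorizing sequences are also standard for the Secant method; see for example [1]. Our lemma is a two-variable form of the computation in the usual proof of Smale's gamma theorem [4, Theorem 4.2]. What we add is that one majorant controls both the Secant map and its derivative, and so yields the whole of Kim's theorem.

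Section 2 proves the lemma. Section 3 records the sharp bounds for Newton maps, which serve only for comparison. Section 4 contains the contraction theorem and the robust $\alpha$ theorem, and Section 5 concludes.

## 2. Basic Analysis

For $\alpha\ge0$ and $0\le s,t<1$, let
$$r(s,t)=\alpha+\sum_{i,j\ge1}s^it^j,\qquad d(s,t)=1-\sum_{i+j\ge1}s^it^j=2-\frac1{(1-s)(1-t)},$$
where all indices are nonnegative integers. Where $d>0$, put $M_\alpha=r/d$. Explicitly,
$$M_\alpha(s,t)=\frac{\alpha(1-s)(1-t)+st}{2(1-s)(1-t)-1},\qquad
\partial_tM_\alpha(s,t)=\frac{\alpha(1-s)+s(1-2s)}{\big(2(1-s)(1-t)-1\big)^2}. \tag{4}$$
The functions $r$, $\partial_tr$, $-\partial_td$ and $1/d$ are nonnegative and nondecreasing in $s$ and $t$. Therefore so are $M_\alpha$ and $\partial_tM_\alpha$.

**Lemma 2.1.** *Let $a,x,y\in U$ and $\alpha(f,a)\le\alpha$. Put $s=\gamma(f,a)\|x-a\|$ and $t=\gamma(f,a)\|y-a\|$. If $s,t<1$ and $d(s,t)>0$, then $[y,x]f$ is invertible and*
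$$\gamma(f,a)\|S_f(y,x)-a\|\le M_\alpha(s,t),\qquad \|\partial_yS_f(y,x)\|\le\partial_tM_\alpha(s,t).$$

*Proof.* Replace $f$ by $z\mapsto Df(a)^{-1}f(a+z)$ and multiply the norm of $E$ by $\gamma(f,a)$. Neither step changes the assertion. Now $a=0$, $\gamma(f,0)=1$, $\|x\|=s$ and $\|y\|=t$. On the convex set $\{z\in U:\|z\|<1\}$ we have
$$f(z)=\sum_{k\ge0}T_kz^k,\qquad \|T_0\|\le\alpha,\quad T_1=I,\quad \|T_k\|\le1\ \ (k\ge2),$$
with $T_k$ symmetric and $k$-linear. Integrate $Df(z)=\sum kT_kz^{k-1}$ along the segment from $x$ to $y$, using $\int_0^1(1-\theta)^i\theta^j\,d\theta=i!\,j!/(i+j+1)!$. This gives the first of the following formulas, and the second follows from it:
$$A:=[y,x]f=I+\sum_{i+j\ge1}T_{i+j+1}x^iy^j,\qquad R:=Ax-f(x)=-T_0+\sum_{i,j\ge1}T_{i+j}x^iy^j. \tag{5}$$
Term by term,
$$\|A-I\|\le1-d,\qquad\|R\|\le r,\qquad\|\partial_yA\|\le-\partial_td,\qquad\|\partial_yR\|\le\partial_tr .$$
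By the Neumann series, $A$ is invertible and $\|A^{-1}\|\le1/d$. By (2), $AS_f=R$, so $\|S_f\|\le r/d$. Differentiating $AS_f=R$ in $y$ gives
$$\|\partial_yS_f\|\le\frac1d\left(\partial_tr-\frac rd\,\partial_td\right)=\partial_t\left(\frac rd\right).\qquad\square$$

For the rest of the paper we assume
$$0<u_0<1-\frac{\sqrt2}2,\qquad\alpha(f,x_0)\le\alpha_0,\qquad B:=B\left(x_0,\frac{u_0}{\gamma(f,x_0)}\right)\subset U, \tag{6}$$
where balls are closed. The bound on $u_0$ is the usual one in alpha theory, as in [3, Section 2]. It makes $d(u_0,u_0)=\Psi(u_0)/(1-u_0)^2$ positive. By (4),
$$m:=M_{\alpha_0}(u_0,u_0)=\frac{(1-u_0)^2\alpha_0+u_0^2}{\Psi(u_0)},\qquad
\kappa:=\partial_tM_{\alpha_0}(u_0,u_0)=\frac{(1-u_0)\alpha_0+u_0(1-2u_0)}{\Psi(u_0)^2}.$$

## 3. Convergence of Newton Maps

Since $N_f(x)=S_f(x,x)$, the Newton map limits what can be true of the Secant map. The following is a sharp form of the Newton estimates in [2, Chapter 8].

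**Proposition 3.1.** *Under (6), every $x\in B$ satisfies $\gamma(f,x_0)\|N_f(x)-x_0\|\le m$ and $\|DN_f(x)\|\le2\kappa$. For each $\alpha_0$ and $u_0$ there is a function for which both bounds are attained.*

*Proof.* By symmetry, $DN_f(x)=2\,\partial_yS_f(x,x)$. So the bounds follow from Lemma 2.1 with $a=x_0$.

Now take $h(z)=\alpha_0+z-z^2/(1-z)$ on $(-1,1)$ and $x_0=0$. Then $\gamma(h,0)=1$ and $\alpha(h,0)=\alpha_0$. At $x=s$, $y=t$, formula (5) reads $A=d$, $R=-r$. Hence $S_h(t,s)=-M_{\alpha_0}(s,t)$, which gives $N_h(u_0)=-m$ and $N_h'(u_0)=-2\kappa$. $\square$

## 4. Secant Iteration

Theorem 4.5 of [3] assumes that the quotients (3) are at most $1$ and that
$$\frac{(1-u_0)^2\alpha_0+u_0^2(3-u_0)}{\Psi(u_0)}\le u_0. \tag{7}$$
It concludes that $S_f$ maps $B^2$ into $B$ with contraction constant $c=\max(c_1,c_2)$. The range of $x,y$ and the norm on pairs are left implicit there. We take $c$ uniformly over $B^2$ and use the sum norm, for the reasons given in Remark 4.3. Since (7) implies $m\le u_0$, the next theorem contains Kim's.

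**Theorem 4.1.** *(Contraction) Assume (6) and the following two conditions.*

1. $m=\dfrac{(1-u_0)^2\alpha_0+u_0^2}{\Psi(u_0)}\le u_0$.
2. *For all $x,y\in B$, the quotients (3) are defined and at most $c$.*

*Then $S_f$ maps $B^2$ into $B$, and for all $x,y,x',y'\in B$,*
$$\|S_f(y,x)-S_f(y',x')\|\le c\,\big(\|y-y'\|+\|x-x'\|\big). \tag{8}$$

*Proof.* Let $x,y\in B$. By Lemma 2.1 with $a=x_0$, the point $S_f(y,x)$ is defined and
$$\gamma(f,x_0)\|S_f(y,x)-x_0\|\le m\le u_0 .$$

Next, $u=\gamma(f,x)\|y-x\|<1/2$, since otherwise the denominator of $c_1$ would vanish at some point of the segment from $x$ to $y$. So Lemma 2.1 applies with $a=x$, $s=0$, $t=u$, and gives
$$\|\partial_yS_f(y,x)\|\le\partial_tM_{\alpha(f,x)}(0,u)=\frac{\alpha(f,x)}{(1-2u)^2}\le c .$$
As $B$ is convex, $S_f$ is $c$-Lipschitz in its first argument. By (2) the same holds in the second, and (8) follows. $\square$

This completes the proof of the main theorem. The lemma also gives a constant that depends only on $\alpha_0$ and $u_0$. It shows that the contraction is strict even in the case $c=1$ allowed in [3].

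**Corollary 4.2.** *Assume (6) and $m\le u_0$. Then $S_f$ maps $B^2$ into $B$, and (8) holds with $\kappa$ in place of $c$. If (7) holds, even with $3-2u_0$ in place of $3-u_0$, then $\kappa<1$ and $\alpha_0<1/20$.*

*Proof.* For the first assertion, use $a=x_0$ in both steps of the preceding proof. Either form of (7) gives
$$0\le(1-u_0)^2\alpha_0\le u_0(1-7u_0+4u_0^2)<u_0(1-u_0)(1-6u_0).$$
Thus $u_0<1/6$ and $(1-u_0)\alpha_0<u_0(1-6u_0)\le1/24$. It follows that $\alpha_0<1/20$ and
$$\kappa<\frac{2u_0(1-4u_0)}{\Psi(u_0)^2}<\frac{2u_0}{1-4u_0}<1.\qquad\square$$

**Remark 4.3.** Take $f(z)=z+z^2$, $x_0=0$, $\alpha_0=u_0^2$ and $u_0$ small. Then (7) holds and $S_f(y,x)=xy/(1+x+y)$. The single pair $x=y=0$ would give $c=0$, so $c$ cannot be taken at just one pair. The supremum of (3) over $B^2$ is $u_0+O(u_0^2)$, and both partial derivatives of $S_f$ at $(u_0,u_0)$ are also $u_0+O(u_0^2)$. So with the Euclidean or the maximum norm on pairs, the constant $c$ would be too small, by a factor tending to $\sqrt2$ or $2$.

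We turn to the robust $\alpha$ theorem [3, Theorem 4.6], whose printed hypotheses need a correction. They contain unspecified symbols $y$, $v_0$ and $e_0$. Moreover, the number required there to be less than $1/2$ is at least $(1-2v_0^2)/(1-v_0)^2$, which is at least $1$ for $0\le v_0\le2/3$. The text introducing that theorem says that it uses the constant of the contraction theorem. We therefore prove it with $c_0=e_0$ equal to this constant. Its condition (b) implies $m\le u_0$, its condition (c) is (9) below, and its condition (d) is needed only for our last assertion.

**Theorem 4.4.** *(Robust $\alpha$ theorem) Assume (6) and $m\le u_0$. Let $c_0\le1/2$, and suppose either that condition 2 of Theorem 4.1 holds with $c=c_0$, or that $\kappa\le c_0$. Put*
$$w=\frac{\alpha_0}{1-c_0},\qquad K=\frac1{(1-w)\Psi(w)},$$
*and suppose that*
$$(u_0+w)K\le\frac{3-\sqrt7}2. \tag{9}$$
*Then $f$ has exactly one root $\xi$ in $B$, and*
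$$S_f(B^2)\subset B\subset B(\xi,\rho)\cap B(x_0,\rho),\qquad\rho=\frac{3-\sqrt7}{2\gamma(f,\xi)}.$$
*Inequality (8) holds with constant $c_0$, and $\|S_f(y,x)-\xi\|\le c_0\|y-\xi\|$ on $B^2$. In particular, the Secant iteration converges to $\xi$ from any two points of $B$. If also $2c_0K\le1$, then $S_f(B^2)\subset B(\xi,u_0/\gamma(f,\xi))$.*

*Proof.* Theorem 4.1 or Corollary 4.2 gives $S_f(B^2)\subset B$ and (8) with constant $c_0$. So $y\mapsto S_f(y,x_0)$ is a contraction of $B$ into itself, and it moves $x_0$ by $\beta(f,x_0)$. By (2), its fixed points are the roots of $f$ in $B$. Banach's fixed point theorem gives a unique root $\xi\in B$, with $\gamma(f,x_0)\|\xi-x_0\|\le w$. Since $S_f(\xi,x)=\xi$, (8) gives $\|S_f(y,x)-\xi\|\le c_0\|y-\xi\|$.

From $m\le u_0$ we get
$$\alpha_0\le\frac{u_0(1-5u_0+2u_0^2)}{(1-u_0)^2}\le u_0(1-3u_0)\le\frac1{12}.$$
Hence $w\le1/6$ and $0<\Psi(w)\le1$.

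We now bound $\gamma(f,\xi)$ by the standard argument of [2, Chapter 8]. Normalize as in the proof of Lemma 2.1 with $a=x_0$, so that $\|\xi\|\le w$. Then $Df(\xi)=[\xi,\xi]f$ is invertible, and for $k\ge2$,
$$\|Df(\xi)^{-1}\|\le\frac1{d(w,w)}=\frac{(1-w)^2}{\Psi(w)},\qquad\frac{\|D^kf(\xi)\|}{k!}\le\sum_{l\ge0}\binom{k+l}kw^l=\frac1{(1-w)^{k+1}}.$$
The product of these bounds is at most $K^{k-1}$. In the original norm this says $\gamma(f,\xi)\le K\gamma(f,x_0)$.

For $x\in B$, both $\gamma(f,\xi)\|x-\xi\|$ and $\gamma(f,\xi)\|x-x_0\|$ are therefore at most $(u_0+w)K$, and (9) gives the inclusions. Finally, for $x,y\in B$,
$$\gamma(f,\xi)\|S_f(y,x)-\xi\|\le c_0K\gamma(f,x_0)\|y-\xi\|\le2c_0Ku_0,$$
which proves the last assertion. $\square$

It remains to compare the conditions. By Proposition 3.1, $m\le u_0$ is necessary for $B$ to be invariant for every $f$ satisfying (6), even under the Newton map. So condition 1 of Theorem 4.1 is the weakest invariance condition in terms of $\alpha_0$ and $u_0$ alone. In the same sense, $\kappa$ cannot be lowered in Corollary 4.2.

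Condition (7) forces $\alpha_0<0.05$, a smaller range than the one read from the figures in [3]. In contrast, $\alpha_0=0.066$ and $u_0=0.12$ give $m<u_0$ and $\kappa<0.496$. For these values $2\kappa<1$, so $S_f$ is a strict contraction in the maximum norm as well.

## 5. Concluding Discussions

The two assertions of Kim's contraction theorem come from one rational function. Invariance of the ball comes from its value at $(u_0,u_0)$, and the contraction constant is its derivative in $t$ at $(0,u)$.

The argument also confirms the expectation in [3] that the conditions for Secant maps should be close to those for Newton maps. Over the class of functions satisfying (6), the two maps have the same optimal invariance condition $m\le u_0$. With the maximum norm on pairs, they also have the same optimal Lipschitz constant $2\kappa$.
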